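\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Learning One-State Monotone Temporal Aggregation\\ by Forward Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk score that must be non-decreasing in every exposure is usually built on a temporal aggregate whose form is chosen in advance, such as a moving average, a running extreme, or a window. This paper shows that the form can be learned from final labels alone. We consider scores computed by one hidden real state whose updates are unknown, may change at every step, are non-decreasing in state and input, and are continuous in the state. The estimator makes one forward pass: at each of the $T$ steps it fits a bivariate isotonic regression of the final label on its own previous forecast and the current input. It runs in polynomial time and has no tuning parameter. For independent inputs with arbitrary unknown marginals, its output is monotone by construction, and its expected squared error from $n\ge2T$ sequences is $O(\kappa\sqrt{T/n}\,\log n)$. Here $\kappa$ is one plus the sum over time of the range of the state times the Lipschitz constant of the score in that state. No additivity, contraction, or fading memory is assumed. For non-expansive updates on the unit interval and a $1$-Lipschitz head, $\kappa\le T$, and every estimator has worst-case error $\Omega(\sqrt{T/n})$. The rate in $n$ is therefore optimal up to a logarithm at every horizon $T\ge2$. The error bound extends to inputs whose dependence is carried by an observed $K$-valued context, at a factor $K$; monotonicity then holds with the context fixed. Finally, learning to error $T^{-3}$ has superpolynomial statistical-query cost if we allow two learned states, updates that do not preserve order, unrestricted $\kappa$, or unrestricted input dependence.
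\end{abstract}

\section{Introduction}
\label{sec:intro}

A credit score summarizes a history of exposures $x_1,\dots,x_T$ in one number. Following Tan \citep{tan}, we call a score \emph{admissible} if raising an exposure never lowers it. Hand-built monotone aggregates under a monotone head are already admissible, so the question that paper poses is what can be gained by \emph{learning} the aggregation.

Its answer concerns one parametric channel, $h_t=\alpha h_{t-1}+g(x_t)$. In experiments this channel reproduces discounted sums, approximates windows, misses an early-window statistic that it cannot represent, and misses the running minimum although it can rank by it in a limit. Each miss is corrected by adding the right statistic by hand. The analyst must thus still know what kind of mechanism is present, and nothing guarantees that training finds it.

We remove both requirements for a nonparametric class. Let the score be $F(h_T)$, where
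\[
h_t=\Phi_t(h_{t-1},x_t)
\]
and $F,\Phi_1,\dots,\Phi_T$ are unknown monotone functions. This class contains seventeen of the eighteen statistics in the emulation study of \citep{tan}; the exception is the longest run. It also contains every time-varying composition of their updates. Learning it means fitting a composition of depth $T$ when the states are hidden and one noisy label arrives at the end.

Our estimator is greedy. At time $t$ it regresses the final label on two numbers, its own forecast from time $t-1$ and the input $x_t$, subject only to monotonicity. It never revisits a step. The difficulty is that each regression inherits the errors of the earlier ones, and a single step can double the mean squared error of a forecast. We show that the unknown channel determines a different loss at each time, in which inherited error does not grow in expectation. The learner does not know these losses, but isotonic regression minimizes all of them at once. Errors therefore add over the horizon instead of multiplying.

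\paragraph{Claims.}
\begin{itemize}
\item \textbf{C1 (learnability).} For independent exposures, a one-state monotone channel of total sensitivity $\kappa$ (Section~\ref{sec:setup}) is learned to squared error $O(\kappa\sqrt{T/n}\log n)$, in polynomial time, by an admissible score (Theorem~\ref{thm:main}).
\item \textbf{C2 (dependence and misspecification).} An observed $K$-valued context that carries the dependence between exposures costs a factor $K$. Misspecification by $\eta$ in total variation costs an additive $5\kappa\eta$. The fitted score is monotone in the exposures with the context held fixed (Theorem~\ref{thm:main}, Corollary~\ref{cor:hmm}).
\item \textbf{C3 (optimal rate).} For $n\ge T\ge2$, no estimator has worst-case error below order $\sqrt{T/n}$ on non-expansive channels of unit range (Theorem~\ref{thm:minimax}).
\item \textbf{C4 (boundary).} The guarantee uses one learned state, order-preserving updates, controlled sensitivity, and controlled input memory. Without any one of these, statistical-query learning to error $T^{-3}$ has superpolynomial cost (Theorem~\ref{thm:sq}).
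\end{itemize}

\paragraph{Contributions.}
The main contribution is Theorem~\ref{thm:main}. Its new ingredient is Lemma~\ref{lem:transport}, which carries a loss from one time step to the next without increasing it. The lower bounds show how far the theorem can be extended.

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} defines the estimator and proves its guarantee. Section~\ref{sec:boundary} states the lower bounds, and Section~\ref{sec:discussion} lists limitations. The appendices contain the remaining proofs.

\section{Related Work}
\label{sec:related}

\subsection{Monotone networks and recurrences}
Theory for monotone networks has mostly concerned what they can represent \citep{sill,mikulincer}. Tan \citep{tan} proves admissibility and rank-representation results for monotone recurrent channels and studies their training empirically; a companion paper treats credit data \citep{tan2}. Training guarantees for hidden-state sequence models are known for certain linear systems \citep{hardt} and, from one label per word, for randomly drawn automata \citep{cheng}. Our targets are nonlinear and worst-case.

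\subsection{Shape constraints and single-index models}
Isotonic regression in two variables has squared-error rate $n^{-1/2}$ up to logarithms \citep{cgs}. On $T\ge2$ raw lags the rate is $n^{-1/T}$ up to logarithms \citep{han}. Additive structure removes this deterioration \citep{mammenyu}.

The closest learning results are the Isotron and its successors \citep{isotron,kkks}. They learn an unknown monotone Lipschitz function of a \emph{linear} aggregate in polynomial time, for arbitrary bounded inputs. We replace the linear aggregate by $T$ unknown nonlinear updates. In exchange we restrict the input law, which Theorem~\ref{thm:sq}(d) shows to be necessary for statistical-query learners.

Two of our tools come from this literature. Our loss is a matching loss in the sense of Auer, Herbster, and Warmuth \citep{ahw}. The simultaneous optimality of isotonic regression for many losses is classical \citep{barlow,jmz}, and Hu, Tian, and Yang \citep{hty} connect it to omniprediction \citep{omni}.

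\subsection{Compositional models and branching programs}
Compositional regression has rates whose exponent does not depend on the number of inputs \citep{hm,sh}. The estimators in those papers are global minimizers of non-convex criteria. Efficient algorithms exist for probabilistic read-once formulas with multilinear gates \citep{schapire}, and layerwise training learns tree-shaped Boolean circuits under a local correlation assumption \citep{malach}.

A finite order-preserving channel is a monotone read-once branching program in the sense of Meka and Zuckerman \citep{mz}. We borrow their idea of summarizing a state by its expected final output. Gopalan, Klivans, and Meka \citep{gkm} use such programs to count under small-space sources \citep{kamp}, which are the model for our input assumption. They also use them to learn functions of halfspaces with membership queries. We have only random examples.

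\subsection{Chains of forecasters}
Training each step on the outputs of the fitted earlier steps is called forward training in imitation learning, where every step has its own label \citep{ross}. Kearns, Roth, and Ryu \citep{krr} study agents who regress one common label on their own features and their predecessors' forecasts; see \citep{bateni} for sharper rates. Our estimator has this form. Their guarantees allow arbitrary input laws, but concern linear or additive benchmarks and require every feature to recur along the chain. Here each input is seen once and the target need not be additive.

\paragraph{Positioning.}
To our knowledge, no earlier polynomial-time method learns this class from random examples with final labels, even for independent inputs and non-expansive updates.

\section{Monotone Channels: Problem and Estimator}
\label{sec:method}

Throughout, $C$ denotes an absolute constant that may change from line to line.

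\subsection{Problem setup and assumptions}
\label{sec:setup}

An example consists of exposures $x_1,\dots,x_T\ge0$, observed contexts $s_1,\dots,s_T$, and a label $Y\in[0,1]$. Each $s_t$ takes at most $K$ values, and $s_0$ is a constant. On a first reading take $K=1$, so that the contexts disappear. Let $\mathcal F_t$ be the $\sigma$-field generated by the exposures and contexts up to time $t$.

A \emph{monotone channel} has compact state intervals $I_0=\{h_0\},I_1,\dots,I_T$ and computes
\begin{equation}
h_t=\Phi_t(h_{t-1},x_t;s_{t-1},s_t),\qquad f=F(h_T;s_T).
\end{equation}
For fixed contexts, $\Phi_t:I_{t-1}\times[0,\infty)\to I_t$ is non-decreasing in both arguments and continuous in the first, and $F:I_T\to[0,1]$ is non-decreasing. The updates may be discontinuous in the exposure.

\paragraph{Sensitivity.}
Let $f_t(u;s,z)$ be the score obtained from state $u$ and context $s$ at time $t$ when the later exposures and contexts are $z$. We assume that it is $L_t$-Lipschitz in $u$, uniformly in $s$ and $z$, and set
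\begin{equation}
\kappa_t=L_t\,|I_t|,\qquad \kappa=1+\sum_{t=1}^{T-1}\kappa_t .
\end{equation}
Note that $\kappa_0=0$. A polynomial bound on $\kappa$ excludes exploding gradients. Vanishing gradients are allowed, and so is memory that never decays.

\paragraph{Data.}
A law $P$ of examples is \emph{compatible} with the channel if the following hold.
\begin{itemize}
\item[(A1)] $\E[Y\mid\mathcal F_T]=f$.
\item[(A2)] The conditional law of $(x_t,s_t)$ given $\mathcal F_{t-1}$ depends only on $t$ and $s_{t-1}$.
\end{itemize}
For $K=1$, (A2) says that the exposures are independent. Their marginals may be unequal, discrete, or heavy-tailed. The learner knows neither $P$, nor the channel, nor $\kappa$.

\subsection{Forward isotonic regression}
\label{sec:estimator}

Given $\xi_i\in[0,1]\times[0,\infty)$ and $Y_i\in[0,1]$, isotonic regression minimizes $\sum_i(Y_i-\hat y_i)^2$ subject to $\hat y_i\le\hat y_j$ whenever $\xi_i\preceq\xi_j$ coordinatewise. The fitted values lie in $[0,1]$ and can be computed in polynomial time \citep{spouge}. We extend them to the non-decreasing function
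\[
\psi(\xi)=\max\big(\{0\}\cup\{\hat y_i:\xi_i\preceq\xi\}\big),
\]
which satisfies $\psi(\xi_i)=\hat y_i$.

Split the sample into disjoint batches of sizes $n_1,\dots,n_T\ge2$, equal by default. Set $v_0=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Run the updates fitted so far to compute $v_{t-1}$ on batch $t$.
\item For each pair $\sigma=(s,s')$, fit the isotonic regression $\psi_t(\cdot\,;\sigma)$ of $Y$ on $(v_{t-1},x_t)$, using the examples of batch $t$ with $(s_{t-1},s_t)=\sigma$.
\item Define $v_t=\psi_t(v_{t-1},x_t;s_{t-1},s_t)$.
\end{enumerate}
The output is $\hat f=v_T$, and the running time is polynomial in $T$ and the sample size. With the contexts fixed, $\hat f$ is a composition of non-decreasing maps. For $K=1$ it is therefore admissible on every training sample, whether or not the assumptions hold.

\subsection{Learning guarantee}
\label{sec:guarantee}

We first rescale the hidden state. This affects only the analysis.

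\begin{lemma}[Normal form]
\label{lem:normal}
The same score is computed by a monotone channel with state intervals $[0,\kappa_t]$ whose updates and head are $1$-Lipschitz in the state.
\end{lemma}
\begin{proof}
Define a pseudometric on $I_t$ by
\[
\rho_{t,s}(u,u')=\sup_z|f_t(u;s,z)-f_t(u';s,z)|\le L_t|u-u'|.
\]
Let $G_{t,s}(u)$ be the length of $[\min I_t,u]$ in this pseudometric, that is, the supremum of $\sum_i\rho_{t,s}(u_{i-1},u_i)$ over its finite partitions. Length is additive. Hence $G_{t,s}$ is non-decreasing and $L_t$-Lipschitz, and its range is an initial segment of $[0,\kappa_t]$.

Let $\phi=\Phi_t(\cdot\,,x;s,s')$. By definition, $\rho_{t,s'}(\phi(a),\phi(b))\le\rho_{t-1,s}(a,b)$. Since $\phi$ is continuous and non-decreasing, every partition of $[\phi(u),\phi(u')]$ is the image of a partition of $[u,u']$. So for $u\le u'$,
\[
0\le G_{t,s'}(\phi(u'))-G_{t,s'}(\phi(u))\le G_{t-1,s}(u')-G_{t-1,s}(u).
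\]
Thus $G_{t-1,s}(u)\mapsto G_{t,s'}(\phi(u))$ is a well-defined, non-decreasing, $1$-Lipschitz update. It is also non-decreasing in $x$. The head $G_{T,s}(u)\mapsto F(u;s)$ is a translation, because $G_{T,s}(u)=F(u;s)-F(\min I_T;s)$. Extend each map by a constant to the right of its domain.
\end{proof}

From now on the channel is in normal form and $P$ is compatible with it. Define
\begin{equation}
\label{eq:W}
W_T=F,\qquad W_{t-1}(u;s)=\E\big[W_t(\Phi_t(u,x_t;s,s_t);s_t)\,\big|\,s_{t-1}=s\big].
\end{equation}
Each $W_t(\cdot\,;s)$ is non-decreasing with values in $[0,1]$. By (A1), (A2), and backward induction,
\begin{equation}
\label{eq:mart}
\E[Y\mid\mathcal F_t]=W_t(h_t;s_t).
\end{equation}

Suppose the true state is $h$ and we believe it to be $c$. The squared forecast error $(W_t(c)-W_t(h))^2$ can grow from step to step. For example, if the next input resets the state with probability $1/2$ and otherwise keeps it, the expected squared error doubles. We use instead
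\begin{equation}
D_t(h,c;s)=\int_h^c\big(W_t(u;s)-W_t(h;s)\big)\,du .
\end{equation}
The integral is oriented, so $D_t\ge0$ whichever of $h$ and $c$ is larger.

\begin{lemma}[Transport of the loss]
\label{lem:transport}
Let $h,c\in[0,\kappa_{t-1}]$, and let $\phi=\Phi_t(\cdot\,,x_t;s,s_t)$ be the random update. Then
\[
\E\big[D_t(\phi(h),\phi(c);s_t)\,\big|\,s_{t-1}=s\big]\le D_{t-1}(h,c;s).
\]
\end{lemma}
\begin{proof}
The map $\phi$ is absolutely continuous, with $0\le\phi'\le1$ almost everywhere. Put $w(u)=W_t(\phi(u);s_t)-W_t(\phi(h);s_t)$. Then $w\ge0$ to the right of $h$ and $w\le0$ to its left. A change of variables gives
\[
D_t(\phi(h),\phi(c);s_t)=\int_h^c w(u)\phi'(u)\,du\le\int_h^c w(u)\,du .
\]
By \eqref{eq:W}, the conditional mean of $w(u)$ is $W_{t-1}(u;s)-W_{t-1}(h;s)$. Apply Fubini's theorem.
\end{proof}

A set $U$ is an \emph{upper set} if $\xi\in U$ and $\xi\preceq\xi'$ imply $\xi'\in U$. The next lemma is classical \citep{barlow,jmz}; we include the short proof.

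\begin{lemma}[Every level set is optimal]
\label{lem:level}
For the isotonic fit, every real $p$, and every upper set $U$,
\[
\sum_i(Y_i-p)\big(\one[\xi_i\in U]-\one[\hat y_i>p]\big)\le0 .
\]
\end{lemma}
\begin{proof}
Let $E_+=\{i:\xi_i\in U,\ \hat y_i\le p\}$ and $E_-=\{i:\xi_i\notin U,\ \hat y_i>p\}$. A point above a member of $E_+$ either belongs to $E_+$ or has fitted value greater than $p$. So raising $\hat y$ slightly on $E_+$ preserves the constraints. Optimality gives $\sum_{E_+}(Y_i-\hat y_i)\le0$, and hence $\sum_{E_+}(Y_i-p)\le0$. In the same way, lowering $\hat y$ slightly on $E_-$ gives $\sum_{E_-}(Y_i-p)\ge0$. Subtract the two.
\end{proof}

\begin{lemma}[Uniform deviation over upper sets]
\label{lem:dev}
Let $A$ be an event, let $\xi$ be a planar random vector whose coordinates are independent given $A$, and let $w$ be a random variable with $|w|\le\one_A$. Let $P_n$ be the empirical law of $n\ge2$ independent copies. Then
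\[
\E\sup_{U}\big|(P_n-P)(w\,\one[\xi\in U])\big|\le C\sqrt{P(A)/n}\,\log n ,
\]
where the supremum is over Borel upper sets.
\end{lemma}
\begin{proof}
This is a standard chaining argument, given in Appendix~\ref{app:dev}.
\end{proof}

We allow the training examples to be drawn independently from a law $Q$ within total variation distance $\eta$ of $P$. Write $\E_P$ for expectation over a fresh example from $P$, with the fitted maps held fixed. At stage $t$, let $A_\sigma$ be the event $(s_{t-1},s_t)=\sigma$, and define the regret at level $p$ by
\begin{equation}
\Gamma_t(\sigma,p)=\sup_U\ \E_P\Big[(Y-p)\,\one_{A_\sigma}\big(\one[(v_{t-1},x_t)\in U]-\one[v_t>p]\big)\Big].
\end{equation}
The supremum is again over Borel upper sets.

\begin{lemma}[Regret of one regression]
\label{lem:regret}
For any non-random levels $p_\sigma\in[0,1]$,
\[
\E\sum_\sigma\Gamma_t(\sigma,p_\sigma)\le\delta_t:=CK\frac{\log n_t}{\sqrt{n_t}}+2\eta .
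\]
\end{lemma}
\begin{proof}
Condition on the earlier batches, so that $v_{t-1}$ is a fixed $\mathcal F_{t-1}$-measurable function. By (A2), $v_{t-1}$ and $x_t$ are independent under $P$ given $A_\sigma$. Couple batch $t$ with an independent sample from $P$, example by example, so that each pair differs with probability at most $\eta$. Let $\bar\eta$ be the fraction of pairs that differ.

For any upper sets $U_\sigma$, the function
\[
\zeta=\sum_\sigma(Y-p_\sigma)\one_{A_\sigma}\big(\one[(v_{t-1},x_t)\in U_\sigma]-\one[v_t>p_\sigma]\big)
\]
takes values in $[-1,1]$. By Lemma~\ref{lem:level}, its average over batch $t$ is at most $0$. Its average over the coupled sample is therefore at most $2\bar\eta$.

Let $M_\sigma$ be the supremum in Lemma~\ref{lem:dev} for the coupled sample, with $\xi=(v_{t-1},x_t)$ and $w=(Y-p_\sigma)\one_{A_\sigma}$. The set $\{\psi_t(\cdot\,;\sigma)>p_\sigma\}$ is itself an upper set, so $\E_P\zeta\le2\bar\eta+2\sum_\sigma M_\sigma$. Take the supremum over the sets $U_\sigma$, then expectations. Lemma~\ref{lem:dev} finishes the proof, since there are at most $K^2$ pairs and hence $\sum_\sigma\sqrt{P(A_\sigma)}\le K$.
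\end{proof}

\begin{theorem}[Forward isotonic regression learns the channel]
\label{thm:main}
Let $P$ be compatible with a monotone channel that has score $f$ and sensitivities $\kappa_t$. Draw the training examples and a test example independently from a law within total variation distance $\eta$ of $P$. Then
\[
\E(\hat f-f)^2\le CK\left(\frac{\log n_T}{\sqrt{n_T}}+\sum_{t=1}^{T-1}\kappa_t\frac{\log n_t}{\sqrt{n_t}}\right)+5\kappa\eta .
\]
In particular, if $\eta=0$, $n\ge2T$, and $n_t=\lfloor n/T\rfloor$, then
\[
\E(\hat f-f)^2\le CK\kappa\sqrt{T/n}\,\log n .
\]
\end{theorem}
\begin{proof}
Take the test example from $P$ at first. We translate the forecast $v_t$ into a guess $c_t$ of the hidden state, and we apply the true update to the previous guess:
\[
c_t=\big|\{u\in[0,\kappa_t]:W_t(u;s_t)<v_t\}\big|,\qquad b_t=\Phi_t(c_{t-1},x_t;s_{t-1},s_t).
\]
Here $|\cdot|$ is Lebesgue measure, and $c_0=h_0=0$. Both quantities are $\mathcal F_t$-measurable. We use two facts.
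\begin{itemize}
\item[(i)] Since $W_t$ is non-decreasing, $\one[u<c_t]=\one[v_t>W_t(u;s_t)]$ for every $u\ne c_t$ in $[0,\kappa_t]$.
\item[(ii)] On $A_\sigma$, the guess $c_{t-1}$ is a non-decreasing function of $v_{t-1}$. Hence $b_t$ is a non-decreasing function of $(v_{t-1},x_t)$ there.
\end{itemize}

\emph{Step 1: the true update does not increase the loss.} Condition on $\mathcal F_{t-1}$ and apply (A2) and Lemma~\ref{lem:transport}:
\begin{equation}
\label{eq:s1}
\E_P D_t(h_t,b_t;s_t)\le\E_P D_{t-1}(h_{t-1},c_{t-1};s_{t-1}).
\end{equation}

\emph{Step 2: the fitted update is nearly as good.} By the definition of $D_t$,
\[
D_t(h_t,c_t;s_t)-D_t(h_t,b_t;s_t)=\int_0^{\kappa_t}\big(W_t(h_t;s_t)-W_t(u;s_t)\big)\big(\one[u<b_t]-\one[u<c_t]\big)\,du .
\]
Under $\E_P$, equation \eqref{eq:mart} lets us replace $W_t(h_t;s_t)$ by $Y$. By (i), the mean of the right side is then
\[
\int_0^{\kappa_t}\sum_{\sigma=(s,s')}\E_P\Big[\big(Y-W_t(u;s')\big)\one_{A_\sigma}\big(\one[b_t>u]-\one[v_t>W_t(u;s')]\big)\Big]\,du .
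\]
By (ii), the condition $b_t>u$ defines an upper set on each $A_\sigma$. So each summand is at most $\Gamma_t(\sigma,W_t(u;s'))$. The levels $W_t(u;s')$ do not depend on the sample. Averaging over the sample and applying Lemma~\ref{lem:regret} for each $u$ gives
\begin{equation}
\label{eq:s2}
\E D_t(h_t,c_t;s_t)\le\E D_t(h_t,b_t;s_t)+\kappa_t\delta_t .
\end{equation}
Since $D_0=0$, alternating \eqref{eq:s1} and \eqref{eq:s2} yields
\begin{equation}
\label{eq:sum}
\E D_T(h_T,b_T;s_T)\le\sum_{t=1}^{T-1}\kappa_t\delta_t .
\end{equation}

\emph{Step 3: return to squared error.} Write $F$ for $F(\cdot\,;s_T)$ and put $g=F(b_T)$. Since $W_T=F$ and $0\le F'\le1$,
\[
D_T(h_T,b_T;s_T)\ge\int_{h_T}^{b_T}\big(F(u)-F(h_T)\big)F'(u)\,du=\tfrac12(g-f)^2 .
\]
For $v\in[0,1]$ we have $(v-Y)^2=Y^2+2\int_0^1(p-Y)\one[v>p]\,dp$. Together with (A1), this gives
\[
\E_P(v_T-f)^2-\E_P(g-f)^2=2\int_0^1\E_P\big[(Y-p)(\one[g>p]-\one[v_T>p])\big]\,dp .
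\]
By (ii), the condition $g>p$ defines an upper set on each $A_\sigma$, so the integrand is at most $\sum_\sigma\Gamma_T(\sigma,p)$. Lemma~\ref{lem:regret} and \eqref{eq:sum} now give
\[
\E(v_T-f)^2\le2\delta_T+2\sum_{t=1}^{T-1}\kappa_t\delta_t .
\]
The terms in $\eta$ total $4\kappa\eta$. Changing the law of the test example adds at most $\eta\le\kappa\eta$.
\end{proof}

\subsection{Consequences for risk statistics}
\label{sec:consequences}

Every update in Table~\ref{tab:updates} is non-expansive, meaning $1$-Lipschitz in the state. The next corollary covers all of them without telling the learner which one is present.

\begin{table}[h]
\centering
\caption{Non-expansive monotone updates. Here $g$ is bounded and non-decreasing, $a$ is a threshold, and $0\le\alpha\le1$. The row and its parameters may change at every step.}
\label{tab:updates}
\begin{tabular}{ll}
\toprule
Statistic & Update of the state $u$\\
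\midrule
Moving average, sum, breach count, excess, last value & $\alpha u+g(x)$\\
High-water mark, decaying peak & $\max(\alpha u,g(x))$\\
Exposure floor & $\min(u,g(x))$\\
Cumulative-sum chart & $\max(0,u+g(x))$\\
Current run of breaches & $(u+1)\one[x>a]$, with $u\ge0$\\
Scalar Elman unit & $\tanh(\alpha u+g(x))$\\
Early or trailing window of any of these & identity outside the window\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Independent exposures]
\label{cor:indep}
Let $K=1$ and $\eta=0$. Suppose the updates are $\alpha$-Lipschitz in the state with $\alpha\le1$, the state intervals have length at most $R$, and the head is $L$-Lipschitz. Then $\hat f$ is admissible, and the following hold.
\begin{itemize}
\item[(a)] With $n\ge2T$ and equal batches, $\E(\hat f-f)^2\le C(1+LRT)\sqrt{T/n}\,\log n$.
\item[(b)] If $\alpha<1$, $n\ge4T$, and $n_t=2+\lfloor n/(4(T-t+1)^2)\rfloor$, then
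\[
\E(\hat f-f)^2\le C\Big(1+\frac{LR}{(1-\alpha)^2}\Big)\frac{\log n}{\sqrt n}.
\]
\item[(c)] For binary labels with prevalence $\pi\in(0,1)$, the expected area under the ROC curve (AUC) of $\hat f$ is within $\sqrt{\E(\hat f-f)^2}/(\pi(1-\pi))$ of the Bayes ceiling.
\end{itemize}
\end{corollary}
\begin{proof}
We have $\kappa_t\le LR\alpha^{T-t}$, which gives (a). In (b) the batch sizes sum to at most $n$, and $n_t^{-1/2}\le2(T-t+1)/\sqrt n$. Now use $\sum_{j\ge1}j\alpha^{j-1}=(1-\alpha)^{-2}$.

Part (c) is the usual plug-in bound for ranking \citep{clv}. With primes denoting an independent copy, any score $g$ satisfies
\[
\mathrm{AUC}(g)=\frac12+\frac{\E[(f-f')\operatorname{sgn}(g-g')]}{4\pi(1-\pi)} .
\]
If $g-g'$ and $f-f'$ have different signs, then $|f-f'|\le|g-f|+|g'-f'|$. Hence $\mathrm{AUC}(f)-\mathrm{AUC}(g)\le\E|g-f|/(\pi(1-\pi))$. Apply the Cauchy--Schwarz inequality.
\end{proof}

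\paragraph{Contexts.}
A context may be an observed macroeconomic regime that follows a Markov chain and determines the law of each exposure. The fitted score is then monotone in every exposure along each regime path.

A context may also be computed from the exposures. If these form an unknown Markov chain on $J$ values, then $s_t=(x_t,\max_{i\le t}x_i)$ satisfies (A2) with $K\le J^2$. Theorem~\ref{thm:main} then covers the two-state scores of \citep{tan}, which combine a moving average with a high-water mark, for any $[0,1]$-valued head that is Lipschitz in the moving average. The longest run above a known threshold can be added in the same way, at a further factor of at most $(T+1)^2$ in $K$. For such computed contexts we obtain the error bound, but not admissibility of $\hat f$. The same restriction applies to the next corollary.

\begin{corollary}[Hidden regimes]
\label{cor:hmm}
Let the exposures be emitted by a known hidden Markov model with $k$ states, whose emission densities can be evaluated. Let (A1) hold for a monotone channel without contexts. For fixed $k$, expected squared error $\varepsilon$ is attainable with time and sample size polynomial in $T$, $1/\varepsilon$, and a given upper bound on $\kappa$.
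\end{corollary}
\begin{proof}
Let $q_i$ be the emission densities and $M$ the transition matrix. The context is a rounded filter. Let $s_0$ be the law of the first hidden state, and define
\[
\tilde s_t(j)=\frac{\sum_is_{t-1}(i)q_i(x_t)M_{ij}}{\sum_is_{t-1}(i)q_i(x_t)},\qquad
s_t(j)=\frac{\lceil N\tilde s_t(j)\rceil}{\sum_l\lceil N\tilde s_t(l)\rceil}\ge\frac{N}{N+k}\,\tilde s_t(j).
\]
If the first denominator vanishes, let $\tilde s_t$ be uniform. There are $K\le(N+1)^k$ contexts.

Let $P$ give $x_t$ the conditional density $\sum_is_{t-1}(i)q_i$, and keep the conditional law of $Y$. Then $P$ is compatible with the channel. Write $p$ for densities under $P$ and $q$ for densities under the true model. Induction on $t$ gives
\[
p(x_{1:t})\,s_t(j)\ge\Big(\frac N{N+k}\Big)^t\,q(x_{1:t},\ \text{hidden state $j$ at time $t+1$}).
\]
Summing over $j$ at $t=T$ gives $p\ge(1-kT/N)q$, so $\eta\le kT/N$. Take $N=\lceil10\kappa kT/\varepsilon\rceil$ and apply Theorem~\ref{thm:main}.
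\end{proof}

\section{The Learnability Boundary}
\label{sec:boundary}

\subsection{Optimality of the rate (C3)}

\begin{theorem}[Minimax lower bound]
\label{thm:minimax}
Let $n\ge T\ge2$, let the exposures be independent and uniform on $[0,1]$, and let labels be binary. For every estimator $\hat f$ there is a monotone channel, with states in $[0,1]$, non-expansive updates, and a $1$-Lipschitz head, for which $\E(\hat f-f)^2\ge C^{-1}\sqrt{T/n}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

At every fixed horizon $T\ge2$, the minimax rate for this class is thus $n^{-1/2}$ up to one logarithm, and forward isotonic regression attains it.

\subsection{Necessity of the assumptions (C4)}

A statistical-query (SQ) learner \citep{kearns} submits $[0,1]$-valued functions of an example and receives their means to within a tolerance $\tau$. If it makes $q$ queries, we call $q/\tau^2$ its \emph{cost}.

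For a known product input law, our estimator has an SQ version. At each stage, cut both axes at their quantiles of order $1/m,2/m,\dots$, treating the cut points as separate cells. Query $\E[Y\one_{\mathrm{cell}}]$ for the $O(m^2)$ cells, and run weighted isotonic regression on the cell means, clipped to $[0,1]$. Every upper set is within mass $O(1/m)$ of an upper union of cells. Lemma~\ref{lem:level}, whose proof allows weights, then gives regret $O(1/m+m^2\tau)$ at every level. The proof of Theorem~\ref{thm:main} needs nothing more, so error $\varepsilon$ has cost polynomial in $T$, $\kappa$, and $1/\varepsilon$.

\begin{theorem}[Four hard extensions]
\label{thm:sq}
Consider an SQ learner that knows the input law and has binary labels. Suppose that, for every target in one of the classes below and every valid oracle, it reaches squared error at most $T^{-3}$ with probability at least $1/2$. Then for large $T$ its cost is as follows.
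\begin{itemize}
\item[(a)] \emph{Two learned states.} For monotone Lipschitz heads over two non-expansive monotone channels, with uniform binary inputs, the cost is $2^{\Omega(T)}$.
\item[(b)] \emph{No order preservation.} For admissible scores computed by one state with non-expansive updates and $\kappa\le2T$, where the updates and head need not be monotone, with uniform binary inputs, the cost is $2^{\Omega(T)}$.
\item[(c)] \emph{Large sensitivity.} For each integer $d\ge7$ there is $C_d$ with the following property. For monotone channels with $\kappa\le\exp((\log T)^{C_d})$ and independent uniform inputs on $[0,1]$, the cost is at least $T^d/4$.
\item[(d)] \emph{Unrestricted dependence.} For non-expansive monotone channels with $\kappa\le4T^{3/2}$, under one fixed law of dependent binary inputs, the cost is $2^{\Omega(\sqrt T)}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sq}.
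\end{proof}

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What monotone construction buys.}
Order-preserving updates are usually adopted for governance reasons and then examined for a loss of accuracy. Our results give them a second purpose. The scores in Theorem~\ref{thm:sq}(b) are admissible and have one non-expansive state, yet they are hard for SQ learners. Requiring the updates and the head themselves to be monotone makes the class efficiently learnable.

\paragraph{Scope.}
The paper contains no experiments. The exposure process simulated in \citep{tan} is autoregressive with sequence-specific parameters, and we have not shown that it admits a small context. Our misspecification bound is informative only when $\eta$ is small compared with $1/\kappa$. The lower bounds of Theorem~\ref{thm:sq} concern SQ learners, worst-case targets, and error $T^{-3}$. They do not rule out learning two channels to constant accuracy.

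\paragraph{Future work.}
For non-expansive channels of unit range, the sample size needed for small error $\varepsilon$ lies between $T/\varepsilon^2$ and $T^3/\varepsilon^2$, up to constants and logarithms. We do not know the correct power of $T$. We also do not know an efficient estimator that is admissible when the context is computed from the exposures.

\section{Conclusion}

When exposures are independent and risk is carried by one order-preserving state of polynomial sensitivity, the analyst need not choose the temporal aggregate. One isotonic regression per time step learns it in polynomial time and returns an admissible score. At each fixed horizon, the rate in the sample size is the same as for two inputs.

\section*{Broader Impact Statement}
These results may inform credit scoring. They bound average prediction error, and they do not establish fairness or accuracy for an individual or a small group. No data were used.

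\appendix

\section{Uniform deviation over upper sets}
\label{app:dev}

We prove Lemma~\ref{lem:dev} by chaining over staircases; compare \citep{dudley}. The proof bounds the supremum by finitely many finite maxima, so its measurability plays no role.

Let $\pi=P(A)$. If $n\pi<1$, use the trivial bound $2\pi\le2\sqrt{\pi/n}$. Otherwise, enlarge the probability space so that on $A$ the coordinates of $\xi$ are the quantile transforms of independent uniform variables. Preimages of upper sets under these transforms are upper sets. We may thus assume that $\xi$ is uniform on the unit square given $A$.

Let $U_j$ be the union of the dyadic squares of side $2^{-j}$ contained in $U$, and let $U_{-1}=\emptyset$. The set $U_j$ is bounded by a lattice path, so it has at most $4^{2^j}$ possible values. It determines $U_{j-1}$.

If $U$ meets a square, it contains the next square on the same north-east diagonal. Hence $U\setminus U_j\subseteq B_j$, where $B_j$ consists of the highest square outside $U_j$ on each diagonal. The set $B_j$ is determined by $U_j$ and has area at most $2^{1-j}$. In particular, $U_j\setminus U_{j-1}$ has area at most $2^{2-j}$.

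For $N$ functions bounded by $1$ with second moments at most $a$, Bernstein's inequality gives \citep{blm}
\[
\E\max_\varphi|(P_n-P)\varphi|\le C\Big(\sqrt{a\log(2N)/n}+\log(2N)/n\Big).
\]
Let $r=\lfloor\frac12\log_2(n\pi)\rfloor$. For $0\le j\le r$, apply this to the functions $w\one[\xi\in U_j\setminus U_{j-1}]$, with $a=\pi2^{2-j}$ and $\log(2N)\le2^{j+2}$. Each level contributes at most $C\sqrt{\pi/n}$.

The deviation of the remainder $w\one[\xi\in U\setminus U_r]$ is at most
\[
(P_n+P)(A\cap\{\xi\in B_r\})\le4\pi2^{-r}+\max_{B_r}\big|(P_n-P)(A\cap\{\xi\in B_r\})\big| .
\]
By the same inequality, its mean is at most $C\sqrt{\pi/n}$. Summing the $r+2$ contributions proves the lemma. \qed

\section{The minimax lower bound}
\label{app:minimax}

We prove Theorem~\ref{thm:minimax} by Assouad's method \citep{tsybakov}. Let $m=\lceil(n/T)^{1/4}\rceil$. Divide $[0,\frac12]\times[\frac12,1]$ into $m^2$ squares $B$ of side $1/(2m)$. Let $\varphi_B$ be one quarter of the $\ell_\infty$ distance to the complement of $B$. Then $\varphi_B\le1/(16m)$, and $\int\varphi_B^2$ is a positive constant times $m^{-4}$.

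Put $h_1=x_1$. For $t\ge2$ let $z_t=(Tx_t-T+1)^+$, and call step $t$ \emph{active} if $z_t>0$. This has probability $1/T$, and $z_t$ is then uniform on $[0,1]$. For bits $\theta_{t,B}$ define
\[
h_t=h_{t-1}+\tfrac12(1-h_{t-1})z_t+\sum_B\theta_{t,B}\,\varphi_B(h_{t-1},z_t),\qquad f_\theta=\tfrac14+\tfrac12h_T .
\]
The update is non-decreasing in $z_t$, and its slope in the state lies in $[\frac14,1]$. It maps the unit square into $[0,1]$, and it is the identity on inactive steps.

Let $\nu$ be the number of active steps among $2,\dots,t-1$. Given $z_2,\dots,z_{t-1}$, the state $h_{t-1}$ increases in $x_1$ with slope at least $4^{-\nu}$. Its density is therefore at most $\E4^\nu\le(1+3/T)^T\le e^3$.

Flipping $\theta_{t,B}$ changes the score only if $(h_{t-1},z_t)\in B$. This has probability at most $e^3/(4m^2T)$, and the change is at most $1/(32m)$. Bernoulli laws with means $a,b\in[\frac14,\frac34]$ have Kullback--Leibler divergence at most $\frac{16}3(a-b)^2$. The divergence between the two laws of the sample is thus at most $n/(30Tm^4)\le1/30$. By Pinsker's inequality, their total variation distance is below $1/2$.

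Let $E_{t,B}$ be the event that $t$ is the only active step and $(x_1,z_t)\in B$. These events are disjoint. On $E_{t,B}$ the score depends on $\theta$ only through $\theta_{t,B}$, and its two versions differ by $\varphi_B(x_1,z_t)/2$. Step $t$ is the only active one with probability at least $1/(eT)$. So the two versions are at squared $L^2$ distance at least $1/(CTm^4)$ on $E_{t,B}$.

Under the uniform prior on $\theta$, every test of $\theta_{t,B}$ errs with probability at least $1/4$. Apply this to the test that picks the version nearer to $\hat f$ on $E_{t,B}$. The expected squared error on that event is then at least $1/(CTm^4)$. Summing over the $(T-1)m^2$ events gives $1/(Cm^2)$, and $m^2\le4\sqrt{n/T}$. \qed

\section{Statistical-query lower bounds}
\label{app:sq}

Norms and inner products are in $L^2$ of the input law. Updates are specified only on the support of the inputs, and are extended by rounding other inputs down to it. We use the standard second-moment argument \citep{blum}.

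\begin{lemma}[SQ criterion]
\label{lem:sq}
Let $f_0$ and the targets $f_0+r_\theta$ take values in $[0,1]$, where $\theta$ is random. Suppose that $\|r_\theta\|^2\ge4T^{-3}$ always, and that $\E_\theta\langle g,r_\theta\rangle^2\le\lambda\|g\|^2$ for every $g$. Then a learner as in Theorem~\ref{thm:sq} has cost at least $1/(2\lambda)-T^6/4$.
\end{lemma}
\begin{proof}
The means of a query $\varphi$ under the target and under $f_0$ differ by $\langle\varphi(\cdot,1)-\varphi(\cdot,0),r_\theta\rangle$. Let the oracle return the mean under $f_0$ whenever that is valid. Fix the learner's coins and consider the run in which every answer is the mean under $f_0$. Its queries and its output $\hat f$, which we may clip to $[0,1]$, do not depend on $\theta$.

By Markov's inequality, some answer in this run is invalid with probability at most $q\lambda/\tau^2$. If the output has squared error at most $T^{-3}\le\|r_\theta\|^2/4$, then $\langle\hat f-f_0,r_\theta\rangle\ge\|r_\theta\|^2/2\ge2T^{-3}$. This has probability at most $\lambda T^6/4$. The two probabilities must sum to at least $1/2$.
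\end{proof}

\subsection{Parts (a), (b), and (d)}

Let $\chi_S\in\{0,1\}$ be the parity of the coordinates in a uniformly random set $S$. We place it under a monotone count, a device familiar from hardness results for monotone functions \citep{dachman}. With $|x|=\sum_tx_t$, let
\[
f_S(x)=\frac{|x|+\chi_S(x)/2}{T+1},\qquad f_0(x)=\frac{|x|+1/4}{T+1}.
\]
Each $f_S$ is admissible. The $2^T$ differences $f_S-f_0$ are orthogonal, with norm $1/(4(T+1))$. For large $T$, Lemma~\ref{lem:sq} applies with $\lambda=2^{-T}$.

For (a), use the counters $h^{(1)}=\sum_{t\in S}x_t$ and $h^{(2)}=\sum_{t\notin S}x_t$. The score $f_S$ is given by the monotone Lipschitz head
\[
\frac{h^{(1)}+h^{(2)}+\frac12\operatorname{dist}(h^{(1)},2\mathbb Z)}{T+1}.
\]

For (b), use states in $[-T-1,T+1]$ and start at $T+1$. Input $0$ keeps the state. Input $1$ sends $u$ to $\operatorname{sgn}(u)(|u|-1)^+$, and also reverses the sign if $t\in S$. Then $|h_T|=T+1-|x|\ge1$, and $h_T<0$ exactly when $\chi_S=1$. The head
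\[
F(u)=\frac{T+1-|u|+\frac12\min(1,(-u)^+)}{T+1}
\]
gives $f_S$. It is $1/(T+1)$-Lipschitz and the updates are non-expansive, so $\kappa_t\le2$.

For (d), let $k=\lfloor\sqrt{T/2}\rfloor$ and draw $z$ uniformly from $\{0,1\}^k$. The input consists of $k$ double blocks followed by zeros. Block $j$ is $(\one-z,z)$ for odd $j$ and $(z,\one-z)$ for even $j$. For $S\subseteq\{1,\dots,k\}$ put $a=\sum_{i\in S}z_i$. By adding $x_t$ at the positions of $S$, a channel adds $a$ while reading $z$. By adding $x_t-1$ there, it subtracts $a$ while reading $\one-z$.

In the middle of block $j$, apply $\max(\cdot,1-j)$ if $j$ is odd and $\min(\cdot,j)$ if $j$ is even. Starting from $g_0=0$, the state after block $j$ is
\[
g_j=\max(g_{j-1},a-j+1)\ \ (j\text{ odd}),\qquad g_j=\min(g_{j-1},j-a)\ \ (j\text{ even}).
\]
For $1\le j\le a$ the second argument is selected, so $g_a=\chi_S(z)$. Later blocks do not change this value. All updates are monotone and non-expansive, and states may be clipped to $[-2k,2k]$ without effect. Let the head clip to $[0,1]$; then $\kappa\le4kT$. Lemma~\ref{lem:sq} applies with $f_0=1/2$ and $\lambda=2^{-k}$.

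\subsection{Part (c)}

We build an order-preserving process whose final value has almost no correlation with any $d$ of its inputs. For positive integers $N_1,\dots,N_k$, put $\omega_j=2\pi N_j$ and
\begin{equation}
\label{eq:Z}
Z_0=0,\qquad Z_j=Z_{j-1}+\omega_j^{-1}\sin(\omega_jZ_{j-1}+\theta_j),
\end{equation}
where the $\theta_j$ are independent uniform angles. For $m\in\mathbb Z^k$ let $\widehat Z(m)=\E[Z_ke^{-\mathrm i\,m\cdot\theta}]$.

\begin{lemma}[A process with small low-order coefficients]
\label{lem:hide}
Fix $d\ge1$. For every integer $A\ge2$ one can choose $k\le A^{O_d(1)}$ and $N_1,\dots,N_k$ such that $\sum_j\omega_j^{-1}\le1$, $\E Z_k^2\ge A^{-O_d(1)}$, and $|\widehat Z(m)|\le e^{-A}$ whenever $m$ has at most $d$ non-zero entries.
\end{lemma}
\begin{proof}
\emph{A product formula.} The angles $\phi_j=\omega_jZ_{j-1}+\theta_j$ are independent and uniform, and $Z_k=\sum_l\omega_l^{-1}\sin\phi_l$. Hence $\widehat Z(0)=0$ and $\E Z_k^2\ge1/(2\omega_k^2)$. Modulo $2\pi$,
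\[
m\cdot\theta=\sum_i(m_i\phi_i-z_i\sin\phi_i),\qquad z_i=\frac1{N_i}\sum_{j>i}m_jN_j .
\]
Let $m\ne0$ have support $j_1>j_2>\cdots$. Since $z_{j_1}=0$, only the term $l=j_1$ of $Z_k$ contributes to $\widehat Z(m)$, and only if $m_{j_1}=\pm1$. In that case
\begin{equation}
\label{eq:prod}
|\widehat Z(m)|=\frac1{2\omega_{j_1}}\prod_{i<j_1}|J_{m_i}(z_i)|,\qquad J_\nu(z)=\E\,e^{\mathrm i(z\sin\phi-\nu\phi)} .
\end{equation}
For integer $\nu$ and real $z$, these Bessel functions satisfy
\begin{equation}
\label{eq:bessel}
|J_\nu(z)|\le\min(1,e^{2|z|-|\nu|}),\qquad |J_0(z)|\le e^{-c_0\min(z^2,1)},
\end{equation}
with an absolute $c_0>0$. The exponential bound on $J_\nu$ follows by shifting $\phi$ to $\phi-\mathrm i\operatorname{sgn}\nu$, since $\sinh1<2$. The bound on $J_0$ holds because $J_0(z)=1-z^2/4+O(z^4)$, $|J_0(z)|<1$ for $z\ne0$, and $J_0(z)\to0$ as $|z|\to\infty$.

\emph{Choice of frequencies.} Set
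\[
H=10^dA,\qquad\gamma(\ell)=(3H\ell)^{-(d+3)},\qquad\ell_1=1,\qquad
\ell_{r+1}=\ell_r+\Big\lceil\frac{16A}{c_0\gamma(\ell_r)^2}\Big\rceil,
\]
\[
\Lambda=\ell_{d+1},\qquad k=(2A+1)\Lambda,\qquad a_j=2^{(k-j)/\Lambda}/\gamma(\Lambda).
\]
We choose integers $N_j\in[a_j,2a_j]$ in the order $j=1,\dots,k$ so that
\begin{equation}
\label{eq:nonres}
\Big|N_j+\sum_{\max(0,j-\ell)<i<j}\mu_iN_i\Big|\ge\gamma(\ell)\,a_j
\end{equation}
for every $\ell\le\Lambda$ and every integer vector $\mu$ with at most $d-1$ non-zero entries, each of size at most $H$.

Such a choice exists. For each $\ell$ there are at most $(3H\ell)^d$ vectors $\mu$. Each excludes at most $2\gamma(\ell)a_j+1\le3\gamma(\ell)a_j$ integers. The total excluded is at most $3a_j\sum_\ell(3H\ell)^{-3}<a_j/2$, which is fewer than the number available.

Both $k$ and $N_k$ are at most $A^{O_d(1)}$, and every $N_j\ge3H\Lambda\ge k$. This proves all assertions except the last.

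\emph{Low-order coefficients.} Suppose that $m\ne0$ has at most $d$ non-zero entries and that $|\widehat Z(m)|>e^{-A}$. By conjugation, assume $m_{j_1}=1$. If $j_1\le\Lambda$, then $\omega_{j_1}\ge2^{2A}$, contradicting \eqref{eq:prod}. So $j_1>\Lambda$.

In the window $j_1-\Lambda<i\le j_1$ we have $a_{j_1}\le N_i\le4a_{j_1}$. Every factor in \eqref{eq:prod} exceeds $e^{-A}$. By \eqref{eq:bessel}, the indices $i<j_1$ in the window therefore satisfy
\[
|m_i|\le A+2|z_i|\le A+8\sum_{j>i}|m_j| .
\]
By induction, the first $r$ non-zero entries in the window have total size at most $10^rA$. In particular $|m_i|\le H$ there.

We claim that $j_r$ exists and exceeds $j_1-\ell_r$ for every $r\le d+1$. This holds for $r=1$. Suppose it holds for some $r\le d$ and fails for $r+1$. Then each index $i$ with $j_1-\ell_{r+1}<i\le j_1-\ell_r$ has $m_i=0$. By \eqref{eq:nonres} with $j=j_1$ and $\ell=\ell_r$, it also has $|z_i|\ge\gamma(\ell_r)/4$. These indices contribute to \eqref{eq:prod} a factor at most
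\[
\exp\big(-c_0(\ell_{r+1}-\ell_r)\gamma(\ell_r)^2/16\big)\le e^{-A},
\]
which is impossible. This proves the claim. But then $m$ has $d+1$ non-zero entries, a contradiction.
\end{proof}

Take $A=\lceil d\log T\rceil$ and $B=\lfloor T/k\rfloor=T^{1-o(1)}$. For each $j\le k$, independently choose a uniform time $t_j\in\{(j-1)B+1,\dots,jB\}$ and a uniform angle $\beta_j$. Start at $h_0=0$. At time $t_j$ use the update
\[
\Phi_{t_j}(u,x)=u+x+\omega_j^{-1}\sin\big(\omega_j(u+x)+\beta_j\big),
\]
and at all other times use $u+x$. Every update is monotone, and the $k$ special ones are $2$-Lipschitz in the state. Take $I_t=[-e_t,t+e_t]$ with $e_t=\sum_{j:t_j\le t}\omega_j^{-1}\le1$, and take $F(u)=(u+1)/(T+2)$. Then $\kappa\le T2^k\le\exp((\log T)^{C_d})$.

Let $X_t=x_1+\dots+x_t$ and $y_t=X_t\bmod1$. The map $x\mapsto y$ is a measure-preserving bijection of $[0,1)^T$. By induction, $h_T=X_T+Z_k$, where $Z_k$ is given by \eqref{eq:Z} with $\theta_j=2\pi N_jy_{t_j}+\beta_j$. The score is thus $f_0+r$, where
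\[
f_0=\frac{X_T+1}{T+2},\qquad r=\frac{Z_k}{T+2}.
\]
By Lemma~\ref{lem:hide}, $\|r\|^2\ge4T^{-3}$ for large $T$.

Fix $g$ and expand it in Fourier series in $y$. Let $\xi(m,t)\in\mathbb Z^T$ have entry $m_jN_j$ in position $t_j$ and zeros elsewhere. Averaging over the angles $\beta_j$ removes the cross terms, so
\[
\E_\beta\langle g,Z_k\rangle^2=\sum_m|\widehat Z(m)|^2\,|\hat g(\xi(m,t))|^2 .
\]
The frequency $\xi(m,t)$ determines $m$ and the times $t_j$ for $j$ in the support of $m$. Averaging over the times and using Parseval's identity gives, for large $T$,
\[
\E\langle g,Z_k\rangle^2\le\|g\|^2\sup_m|\widehat Z(m)|^2B^{-|\operatorname{supp}m|}
\le\|g\|^2\max\big(e^{-2A},B^{-(d+1)}\big)\le T^{-d}\|g\|^2 .
\]
Lemma~\ref{lem:sq} with $\lambda=T^{-d}$ gives cost at least $T^d/2-T^6/4\ge T^d/4$. This completes the proof of Theorem~\ref{thm:sq}. \qed

\begin{thebibliography}{99}\small
\bibitem{tan} Y.~L. Tan. Measuring learned monotone temporal aggregation at matched admissibility. arXiv:2610.05196, 2026.
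\bibitem{sill} J.~Sill. Monotonic networks. \emph{NIPS}, 1997.
\bibitem{mikulincer} D.~Mikulincer and D.~Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.
\bibitem{tan2} Y.~L. Tan. Learned monotone recurrent features in governed credit scoring: the price of the frame and the necessity of macro conditioning. arXiv:2610.08869, 2026.
\bibitem{hardt} M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. \emph{JMLR}, 2018.
\bibitem{cheng} Y.~Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
\bibitem{cgs} S.~Chatterjee, A.~Guntuboyina, and B.~Sen. On matrix estimation under monotonicity constraints. \emph{Bernoulli}, 2018.
\bibitem{han} Q.~Han, T.~Wang, S.~Chatterjee, and R.~J. Samworth. Isotonic regression in general dimensions. \emph{Ann. Statist.}, 2019.
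\bibitem{mammenyu} E.~Mammen and K.~Yu. Additive isotone regression. arXiv:0709.0888, 2007.
\bibitem{isotron} A.~T. Kalai and R.~Sastry. The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem{kkks} S.~Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.
\bibitem{ahw} P.~Auer, M.~Herbster, and M.~K. Warmuth. Exponentially many local minima for single neurons. \emph{NIPS}, 1995.
\bibitem{barlow} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem{jmz} A.~I. Jordan, A.~M\"uhlemann, and J.~F. Ziegel. Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. \emph{Ann. Inst. Statist. Math.}, 2022.
\bibitem{hty} L.~Hu, K.~Tian, and C.~Yang. Omnipredicting single-index models with multi-index models. \emph{STOC}, 2025.
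\bibitem{omni} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. \emph{ITCS}, 2022.
\bibitem{hm} J.~L. Horowitz and E.~Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann. Statist.}, 2007.
\bibitem{sh} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 2020.
\bibitem{schapire} R.~E. Schapire. Learning probabilistic read-once formulas on product distributions. \emph{Machine Learning}, 1994.
\bibitem{malach} E.~Malach and S.~Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.
\bibitem{mz} R.~Meka and D.~Zuckerman. Pseudorandom generators for polynomial threshold functions. \emph{STOC}, 2010.
\bibitem{gkm} P.~Gopalan, A.~Klivans, and R.~Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.
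\bibitem{kamp} J.~Kamp, A.~Rao, S.~Vadhan, and D.~Zuckerman. Deterministic extractors for small-space sources. \emph{STOC}, 2006.
\bibitem{ross} S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem{krr} M.~Kearns, A.~Roth, and E.~Ryu. Networked information aggregation via machine learning. arXiv:2507.09683, 2025.
\bibitem{bateni} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.
\bibitem{spouge} J.~Spouge, H.~Wan, and W.~J. Wilbur. Least squares isotonic regression in two dimensions. \emph{J. Optim. Theory Appl.}, 2003.
\bibitem{clv} S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.}, 2008.
\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
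\bibitem{dudley} R.~M. Dudley. \emph{Uniform Central Limit Theorems}. Cambridge University Press, 1999.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{dachman} D.~Dachman-Soled, H.~K. Lee, T.~Malkin, R.~A. Servedio, A.~Wan, and H.~Wee. Optimal cryptographic hardness of learning monotone functions. \emph{Theory of Computing}, 2009.
\end{thebibliography}

\end{document}
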